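\documentclass[amsmath,amssymb]{revtex4}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}

\title{Exact Minimum Energy for Population Transfer\\ in Dephasing Multilevel Systems without Long-Lived Coherences}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We find the least pulse energy that moves a population $P$ between two levels which are $d$ allowed transitions apart. Relaxation is purely transverse, each transition has its own field, and the duration, phases and detunings are free. If all coherences decay at the same rate $R$, the infimum is $dR/(P^{-1/d}-1)$ for every network of transitions, and it is approached by $d$ consecutive hyperbolic secant pulses. In a ladder whose one-step coherences decay at rate $R$, the formula remains exact as long as all other coherences decay at rate at least $R/2$. The factor $1/2$ is sharp: if a two-step rate lies in $(0,R/2)$, overlapping pulses need less energy for all $P$ close to one. The energy formula follows from a product bound on the transferred population, which also allows unequal one-step rates.
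\end{abstract}

\maketitle

Relaxation limits every transfer in Nuclear Magnetic Resonance and Quantum Optics, and in a few small systems the limit is known in closed form \cite{ROPE,Stefanatos09,StefanatosLi}. For a single spin with transverse rate $R$, Stefanatos \cite{Stefanatos09} found that an inversion which keeps a fraction $r$ of the magnetization costs energy $E=R(1+r)/(1-r)$. In terms of populations, energy $E$ transfers the fraction $E/(E+R)$. Applying such pulses one after another along a ladder of levels multiplies these fractions. Is this relay the best use of the energy? There are reasons to doubt it. Without relaxation, the minimum energy pulses of given duration for three levels overlap \cite{Boscain}, and overlapping fields are also the standard way to avoid lossy intermediate levels \cite{Yuan}. Multilevel transfer under dephasing has been studied in the adiabatic and weak relaxation regimes \cite{Ivanov,Luo,Dimitrov}, and there are general transport inequalities \cite{VuSaito}, but we know of no exact minimum energy for it. This report proves that the relay is exactly optimal, for any number of levels and at every energy, provided that coherences between distant levels do not decay too slowly. It also shows that this proviso is needed.

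When longitudinal relaxation is neglected, the density matrix of a system with finitely many levels obeys
\begin{equation}
\label{bloch}
\dot\rho_{\mu\nu}=-i[H,\rho]_{\mu\nu}-R_{\mu\nu}\rho_{\mu\nu}
\end{equation}
where $R_{\mu\nu}=R_{\nu\mu}\geq0$ and $R_{\mu\mu}=0$. We take the rates to come from white noise in the level energies, so that $\rho$ remains positive. Each allowed transition is driven by a complex field, $H_{\mu\nu}=\omega_{\mu\nu}(t)/2$, and the other off-diagonal elements of the Hermitian matrix $H$ vanish. The detunings $H_{\mu\mu}(t)$ are arbitrary integrable functions and cost nothing. The energy of a pulse is
\begin{equation}
\label{energy}
E=\sum_{\mu<\nu}\int_0^T\frac{|\omega_{\mu\nu}(t)|^2}{2}\,dt
\end{equation}
At $t=0$ the system occupies one level, and $P$ denotes the population of a target level at $t=T$. For $0<P<1$ we seek the minimum energy $\mathcal E(P)$, understood as the infimum of (\ref{energy}) over all durations and all pulses that deliver at least $P$. For two levels this is the $\pi$ pulse problem of \cite{Stefanatos09}. A \emph{ladder} is a system with levels $0,\dots,d$ and allowed transitions $k-1\leftrightarrow k$, which starts in level $0$ and has target $d$.

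To treat ladders and networks together, divide the levels into layers $0,\dots,d$. The initial level lies in layer $0$, the target lies in layer $d$, and $H$ couples only levels in the same or in adjacent layers. Write $\rho^{jk}$ and $H^{jk}$ for the corresponding blocks, and set
\begin{equation}
\Omega_k=2\|H^{k,k-1}\|,\qquad E_k=\int_0^T\frac{\Omega_k^2}{2}\,dt
\end{equation}
where $\|\cdot\|$ is the operator norm. In a ladder every level is a layer, and $E_k$ is the energy of the $k$th field. Given positive numbers $R_1,\dots,R_d$, define a symmetric array $\gamma_{jk}$ by
\begin{equation}
\label{gamma}
\gamma_{jj}=0,\qquad \gamma_{j,j-1}=R_j,\qquad \gamma_{jk}=\frac{R_j+R_{k+1}}{4}\quad(k\leq j-2)
\end{equation}
The last expression involves the first and the last step between layers $k$ and $j$.

\medskip
\noindent\textbf{Theorem 1.} \emph{Suppose that $R_{\mu\nu}\geq\gamma_{jk}$ whenever $\mu$ is in layer $j$ and $\nu$ is in layer $k$. Then every pulse, of any duration, satisfies}
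\begin{equation}
\label{product}
P\leq\prod_{k=1}^d\frac{E_k}{E_k+R_k}
\end{equation}

For two levels there is a short proof. The population obeys $P\leq\int|\omega_{01}||\rho_{01}|\,dt$, the loss of purity gives $4R\int|\rho_{01}|^2dt\leq2P(1-P)$, and the Cauchy--Schwarz inequality yields (\ref{product}). With more levels the total purity is too coarse, and we follow how it moves among the blocks.

As new variables we take the Hilbert--Schmidt norms $n_{jk}=n_{kj}$ of the blocks $\rho^{jk}$, together with the currents
\begin{equation}
\label{current}
J_{jk}=2\,\mathrm{Im}\tr\left[(\rho^{jk})^\dagger H^{j,j-1}\rho^{j-1,k}\right],\qquad |J_{jk}|\leq\Omega_j\,n_{jk}\,n_{j-1,k}
\end{equation}
where $J_{0k}=J_{d+1,k}=0$. The diagonal blocks of $H$ do not change any $n_{jk}$. Hence (\ref{bloch}) and the assumption on the rates give, for almost every $t$,
\begin{equation}
\label{balance}
\frac{d}{dt}n_{jk}^2\leq J_{jk}-J_{j+1,k}+J_{kj}-J_{k+1,j}-2\gamma_{jk}n_{jk}^2
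\end{equation}
Initially $n_{00}=1$ and all other $n_{jk}$ vanish. Until the end of the proof, $\int$ means integration over time from $0$ to $t$.

We weight the blocks according to the energy spent so far. Fix $\epsilon>0$ and let
\begin{equation}
\label{weights}
e_k(t)=\epsilon+\int\frac{\Omega_k^2}{2},\qquad x_k=\frac{R_k}{e_k},\qquad f_k=\frac{1}{1+x_k},\qquad F_m=f_1\cdots f_m,\quad F_0=1
\end{equation}
Note that $\dot x_k=-x_k^2\Omega_k^2/(2R_k)$, so $f_k$ and $F_m$ are nondecreasing. For $0\leq m\leq d$ define
\begin{eqnarray}
W_m&=&\sum_{j,k\geq m}n_{jk}^2+4\sum_{j>k\geq m}\gamma_{jk}\int n_{jk}^2\label{W}\\
X_m&=&W_m+2\sum_{j\geq m>k}\frac{F_m}{F_k}\,n_{jk}^2+\sum_{j>m>k}R_j\int\frac{F_m}{F_k}\,n_{jk}^2\label{X}
\end{eqnarray}
Thus $W_m$ counts the purity that has reached the layers $m,\dots,d$, and $X_m$ adds the coherences between these layers and the earlier ones. We show by induction that
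\begin{equation}
\label{claim}
X_m(t)\leq F_m^2(t),\qquad 0\leq t\leq T
\end{equation}
Since $P^2\leq n_{dd}^2(T)\leq X_d(T)$, the case $m=d$ gives (\ref{product}) as $\epsilon\rightarrow0$. For $m=0$, summing (\ref{balance}) over all blocks gives $X_0=W_0\leq1$.

Now let $m\geq1$ and assume (\ref{claim}) for $m-1$. Put $q_k=F_{m-1}/F_k$ for $0\leq k\leq m-1$, so that $q_{m-1}=1$, and define $\alpha,\beta,g\geq0$ by
\begin{eqnarray}
\alpha^2&=&n_{m-1,m-1}^2+2\sum_{k\leq m-2}q_kn_{m-1,k}^2\nonumber\\
\beta^2&=&n_{m,m-1}^2+\frac12\sum_{j>m}n_{j,m-1}^2\nonumber\\
g^2&=&n_{m,m-1}^2+\frac12\sum_{k\leq m-2}q_kn_{mk}^2\nonumber
\end{eqnarray}
The part of $X_{m-1}$ that involves the layers $m,\dots,d$ is
\begin{equation}
\label{Z}
Z=X_{m-1}-\alpha^2=W_m+2\sum_{j\geq m>k}q_kn_{jk}^2+\sum_{j\geq m}\int\Big[4\gamma_{j,m-1}n_{j,m-1}^2+R_j\sum_{k\leq m-2}q_kn_{jk}^2\Big]
\end{equation}
By (\ref{gamma}), $4\gamma_{j,m-1}$ equals $4R_m$ for $j=m$ and $R_j+R_m$ for $j>m$. We can therefore regroup (\ref{Z}) as
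\begin{equation}
\label{regroup}
Z=W_m+Y+2R_m\int\beta^2+2R_m\int g^2,\qquad Y=2\sum_{j\geq m>k}q_kn_{jk}^2+\sum_{j>m>k}R_j\int q_kn_{jk}^2
\end{equation}
Because $F_m/F_k=f_mq_k$ and $f_m$ is nondecreasing, we also have
\begin{equation}
\label{XY}
X_m\leq W_m+f_mY
\end{equation}
It remains to bound $\int\beta^2$ and $\int g^2$ from below.

For the first integral, sum (\ref{balance}) over $j,k\geq m$. Using (\ref{current}), the Cauchy--Schwarz inequality and $n_{mm}^2+2\sum_{j>m}n_{mj}^2\leq W_m$, we obtain
\begin{equation}
\label{Wdot}
\dot W_m\leq2\sum_{j\geq m}J_{mj}\leq2\Omega_m\beta\sqrt{W_m}
\end{equation}
Since $W_m(0)=0$, it follows that $W_m\leq(\int\Omega_m\beta)^2\leq2e_m\int\beta^2$, that is
\begin{equation}
\label{first}
2R_m\int\beta^2\geq x_mW_m
\end{equation}

For the second integral we differentiate (\ref{Z}), using (\ref{balance}) and the first inequality in (\ref{Wdot}). The currents telescope in $j$, and we sum them by parts in $k$. The boundary term $-2\sum_{j\geq m}J_{mj}$ cancels the contribution of $\dot W_m$. The integral in (\ref{Z}) cancels the relaxation of column $m-1$. In a column $k-1\leq m-2$ it cancels the part $R_j$ of $4\gamma_{j,k-1}=R_j+R_k$. What is left is
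\begin{equation}
\label{Zdot}
\dot Z\leq2\sum_{k<m}q_kJ_{mk}+2\sum_{j\geq m>k}\dot q_kn_{jk}^2+\sum_{j\geq m}\sum_{k=1}^{m-1}\Big[2(q_k-q_{k-1})J_{kj}-R_kq_{k-1}n_{j,k-1}^2\Big]
\end{equation}
The first term is at most $2\Omega_m\alpha g$. For the others, write $\sigma=\dot F_{m-1}/F_{m-1}\geq0$. Then $\dot q_0=\sigma q_0$, and for $k\geq1$ the relation $q_k=(1+x_k)F_{m-1}/F_{k-1}$ gives
\begin{equation}
q_k-q_{k-1}=x_kq_{k-1},\qquad \dot q_k\leq\sigma q_k-\frac{q_{k-1}x_k^2\Omega_k^2}{2R_k}
\end{equation}
The terms with $\sigma$ add up to at most $\sigma Z$. After inserting $|J_{kj}|\leq\Omega_kn_{jk}n_{j,k-1}$, the remaining terms form complete squares:
\begin{equation}
\label{squares}
\dot Z\leq2\Omega_m\alpha g+\sigma Z-\sum_{j\geq m}\sum_{k=1}^{m-1}\frac{q_{k-1}}{R_k}\left(x_k\Omega_kn_{jk}-R_kn_{j,k-1}\right)^2\leq2\Omega_m\alpha g+\sigma Z
\end{equation}
This is the purpose of the weights (\ref{weights}). However the earlier fields overlap with the $m$th one, they now enter only through $\sigma$.

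Take $G=(1+\delta)F_{m-1}$ with $\delta>0$. By the induction hypothesis $Z+\alpha^2<G^2$, so the function $h=G-\sqrt{G^2-Z}$ is absolutely continuous and satisfies
\begin{equation}
h(0)=0,\qquad 0\leq h<G,\qquad \alpha\leq G-h,\qquad Z=2Gh-h^2
\end{equation}
In particular $\sigma Z\leq2\dot Gh$, and (\ref{squares}) becomes
\begin{equation}
2\dot Gh+2(G-h)\dot h\leq2\Omega_m(G-h)g+2\dot Gh
\end{equation}
Hence $\dot h\leq\Omega_mg$ and $h^2\leq2e_m\int g^2$, that is
\begin{equation}
\label{second}
2R_m\int g^2\geq x_mh^2
\end{equation}
Inserting (\ref{first}) and (\ref{second}) in (\ref{regroup}), we find
\begin{equation}
(1+x_m)W_m+Y\leq2Gh-(1+x_m)h^2\leq\frac{G^2}{1+x_m}
\end{equation}
Multiplying by $f_m$ and using (\ref{XY}) gives $X_m\leq f_m^2G^2$. Letting $\delta\rightarrow0$ proves (\ref{claim}), and with it Theorem 1.

We turn to the pulses that approach the bound. For one transition with rate $R_k$, driven on resonance with constant phase, the Bloch equations are $\dot M_z=-\omega M_\perp$ and $\dot M_\perp=\omega M_z-R_kM_\perp$. Substitution shows that they are solved by
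\begin{equation}
\label{sech}
\omega=E_k\sech(E_kt),\qquad M_\perp=\frac{E_k\sech(E_kt)}{E_k+R_k},\qquad M_z=\frac{R_k-E_k\tanh(E_kt)}{E_k+R_k}
\end{equation}
This pulse has energy $E_k$ and transfers the fraction $E_k/(E_k+R_k)$, which from now on we call $f_k$. It is not new. For $E_k>R_k$ it is the feedback law of \cite{Stefanatos09} written as a function of time, and it is the one-soliton pulse of Rourke and Bush \cite{Rourke}.

To obtain a finite duration, cut it off at $E_k|t|=\tau$. The discarded area is at most $4e^{-\tau}$. Since the evolution is a contraction, the transferred fraction changes by at most $2e^{-\tau}$. Now apply such pulses one after another along a path of $d$ transitions. During each pulse, the $2\times2$ block of the driven transition evolves by itself, starting with no coherence and with its second level empty. The fractions therefore multiply. With $\tau=\ln(2d/\epsilon)$ and $0<\epsilon<1$, the relay delivers
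\begin{equation}
\label{duration}
P\geq\prod_{k=1}^df_k-\epsilon\qquad\mbox{in time}\qquad T=2\ln\left(\frac{2d}{\epsilon}\right)\sum_{k=1}^d\frac{1}{E_k}
\end{equation}

The minimum energy now follows. In a ladder that satisfies the assumption of Theorem 1 with $R_k=R_{k-1,k}$, relations (\ref{product}) and (\ref{duration}) reduce the problem to minimizing $\sum E_k$ subject to $\sum\ln(1+R_k/E_k)\leq\ln(1/P)$. This problem is convex, and its Lagrange condition is $E_k(E_k+R_k)=\lambda R_k$. In a network whose target is $d$ transitions away, let layer $k<d$ consist of the levels at distance $k$ from the initial one, and put all other levels in layer $d$. The operator norm is at most the Hilbert--Schmidt norm, so $\sum E_k\leq E$. If all coherences decay at rate at least $R$, Theorem 1 applies with $R_k=R$, and the concavity of $\ln[E_k/(E_k+R)]$ gives $P\leq[E/(E+dR)]^d$. The relay with $E_k=E/d$ approaches this value along any shortest path whose rates equal $R$. We have proved the following.

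\medskip
\noindent\textbf{Theorem 2.} \emph{(a) In a ladder with $R_k=R_{k-1,k}>0$ and $R_{jk}\geq(R_j+R_{k+1})/4$ for all $k\leq j-2$, the supremum of $P$ at given field energies $E_k$ is the product in (\ref{product}), and}
\begin{equation}
\mathcal E(P)=\sum_{k=1}^dE_k,\qquad E_k=\sqrt{R_k^2/4+\lambda R_k}-R_k/2
\end{equation}
\emph{where $\lambda>0$ is fixed by $\prod E_k/(E_k+R_k)=P$. In particular, if all one-step rates equal $R$ and all other rates $R_{jk}$, $j\neq k$, are at least $R/2$, then}
\begin{equation}
\label{formula}
\mathcal E(P)=\frac{dR}{P^{-1/d}-1}
\end{equation}
\emph{(b) Formula (\ref{formula}) also holds in any network whose target is $d$ transitions away, if $R_{\mu\nu}\geq R>0$ for all $\mu\neq\nu$, with equality on the transitions of some shortest path.}
\medskip

For $d=1$ and $P=(1+r)/2$ we recover the energy of \cite{Stefanatos09}. The example $r=0.6$ of that paper corresponds to $P=0.8$, for which one, two and three steps cost $4R$, $16.9R$ and $38.9R$. At fixed $P$ the cost grows as $d^2R/\ln(1/P)$, and in case (b) no number of parallel paths can reduce it.

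The assumptions cover several common noise models. Equal and independent fluctuations of the levels \cite{Haken} give $R_{\mu\nu}=R$. A spin in a fluctuating Zeeman field has $R_{jk}=R(j-k)^2$. Independent phase noise in the fields of a ladder gives $R_{jk}=R_{k+1}+\dots+R_j$, with arbitrary linewidths. Independent but unequal fluctuations of the levels give $R_{jk}=\Gamma_j+\Gamma_k$, and (a) applies whenever the $\Gamma_j$ are positive and lie within a factor of three of each other.

Next we show that the factor $1/2$ in Theorem 2 is the true threshold, by computing the interaction of two distant pulses (\ref{sech}).

\medskip
\noindent\textbf{Theorem 3.} \emph{Consider a three-level ladder with positive rates $R_1=R_{01}$, $R_2=R_{12}$ and $R_{02}$, which is in level $0$ at $t=-\infty$. Drive its two transitions on resonance with $E_0\sech(E_0t)$ and $E_0\sech(E_0(t-\Delta))$, and let $f_k=E_0/(E_0+R_k)$. As $\Delta\rightarrow\infty$ with the other parameters fixed, the final population of level $2$ is}
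\begin{equation}
\label{interaction}
P=f_1f_2+2R_1R_2f_1^2f_2^2\left(\frac{1}{R_{02}}-\frac{1}{R_1}-\frac{1}{R_2}-\frac{1}{E_0}\right)\Delta\,e^{-2E_0\Delta}+O(e^{-2E_0\Delta})
\end{equation}

To prove this, rescale time so that $E_0=1$, and put $a=\frac12\sech t$ and $b=\frac12\sech(t-\Delta)$. Constant phases do not affect the populations, so we may take $H_{10}=ia$ and $H_{21}=ib$. Then $\rho$ is real and symmetric, and (\ref{bloch}), which we abbreviate as $\dot\rho=\mathcal L\rho$, reads
\begin{eqnarray}
\dot\rho_{00}&=&-2a\rho_{01},\qquad\dot\rho_{11}=2a\rho_{01}-2b\rho_{12},\qquad\dot\rho_{22}=2b\rho_{12}\nonumber\\
\dot\rho_{01}&=&a(\rho_{00}-\rho_{11})-b\rho_{02}-R_1\rho_{01}\nonumber\\
\dot\rho_{12}&=&b(\rho_{11}-\rho_{22})+a\rho_{02}-R_2\rho_{12}\nonumber\\
\dot\rho_{02}&=&b\rho_{01}-a\rho_{12}-R_{02}\rho_{02}\nonumber
\end{eqnarray}
Let $A=(1-\tanh t)/2$ and $B=(1+\tanh(t-\Delta))/2$. They satisfy $\dot A=-2a^2$, $\dot B=2b^2$, $\dot a=(2A-1)a$ and $\dot b=(1-2B)b$, as well as $a^2\leq A$ and $b^2\leq B$. As an approximate solution we take the symmetric matrix $\bar\rho$ of unit trace with
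\begin{equation}
\bar\rho_{00}=1-f_1+f_1A,\quad\bar\rho_{22}=f_1f_2B,\quad\bar\rho_{01}=f_1a,\quad\bar\rho_{12}=f_1f_2b,\quad\bar\rho_{02}=Uab
\end{equation}
where $U=f_1(1-f_2)/R_{02}$. Using $R_kf_k=1-f_k$, we find that its residual $\eta=\mathcal L\bar\rho-\dot{\bar\rho}$ has zero diagonal and
\begin{equation}
\label{residual}
\eta_{01}=a(f_1f_2B-Ub^2),\qquad\eta_{12}=b(Ua^2-f_1A),\qquad\eta_{02}=2Uab(B-A)
\end{equation}
Each entry is bounded by a constant times $aB+bA$. Since $a\leq e^{-t}$ and $B\leq\min(1,e^{2(t-\Delta)})$, the integral of $aB$ over the real line is at most $2e^{-\Delta}$, and by symmetry so is that of $bA$. The error $\xi=\rho-\bar\rho$ obeys $\dot\xi=\mathcal L\xi+\eta$ and vanishes at $t=-\infty$. The evolution contracts the Hilbert--Schmidt norm, so $\xi=O(e^{-\Delta})$ uniformly in $t$.

We gain a second factor $e^{-\Delta}$ from the adjoint equation $-\dot Q=\mathcal L^\dagger Q$. The reflection $t\rightarrow\Delta-t$, combined with the exchange of levels $0$ and $2$, turns it into the original equation with $R_1$ and $R_2$ interchanged. Its approximate solution is therefore the symmetric matrix $Q$ of unit trace with
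\begin{equation}
Q_{22}=1-f_2+f_2B,\quad Q_{00}=f_1f_2A,\quad Q_{12}=f_2b,\quad Q_{01}=f_1f_2a,\quad Q_{02}=U'ab
\end{equation}
where $U'=f_2(1-f_1)/R_{02}$. The residual $\zeta=\dot Q+\mathcal L^\dagger Q$ is the mirror image of (\ref{residual}), so its norm also has integral $O(e^{-\Delta})$. Now $\frac{d}{dt}\tr(Q\xi)=\tr(Q\eta)+\tr(\zeta\xi)$, and $Q(+\infty)$ is the projector on level $2$. Hence
\begin{eqnarray}
P-f_1f_2&=&\int_{-\infty}^{\infty}\tr(Q\eta)\,dt+O(e^{-2\Delta})\\
\tr(Q\eta)&=&2f_1f_2a^2(f_1f_2B-Ub^2)+2f_2b^2(Ua^2-f_1A)+4UU'a^2b^2(B-A)\nonumber
\end{eqnarray}
The last term is odd under the reflection and integrates to zero. On $[0,\Delta]$, each of $a^2B$, $b^2A$ and $a^2b^2$ equals $e^{-2\Delta}[1+O(e^{-2t}+e^{2(t-\Delta)})]$, and the rest of the line contributes $O(e^{-2\Delta})$ to their integrals. Each integral is thus $(\Delta+O(1))e^{-2\Delta}$, and the coefficient of $\Delta e^{-2\Delta}$ in $P$ is
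\begin{equation}
2f_1f_2\left[\frac{(1-f_1)(1-f_2)}{R_{02}}-(1-f_1f_2)\right]=2R_1R_2f_1^2f_2^2\left(\frac{1}{R_{02}}-\frac{1}{R_1}-\frac{1}{R_2}-1\right)
\end{equation}
Restoring $E_0$ gives (\ref{interaction}) and proves Theorem 3.

Consider now a ladder of any length $d\geq2$ with one-step rates $R$, in which some two-step coherence has rate $R'$ with $0<R'<R/2$. In the relay with energies $E_0=R/(P^{-1/d}-1)$, replace the two corresponding pulses by the overlapping pair of Theorem 3. The bracket in (\ref{interaction}) is positive precisely when
\begin{equation}
\label{failure}
P^{1/d}>\frac{R'}{R-R'}
\end{equation}
and the right side is less than one. For such $P$ and large $\Delta$, the modified relay delivers strictly more than $P$. The final population is continuous in the fields with respect to the $L^1$ norm, so this remains true after cutting off distant tails and slightly lowering the amplitudes. Thus $\mathcal E(P)$ is strictly smaller than (\ref{formula}) throughout the range (\ref{failure}). In particular, \emph{for three levels with $R_{01}=R_{12}=R$ and $R_{02}>0$, the relay gives the minimum energy for every $P$ if and only if $R_{02}\geq R/2$.} With independent level noise and $\Gamma_0=\Gamma_2>0$, overlap starts to pay exactly when $\Gamma_1$ exceeds $3\Gamma_0$.

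Finally, the saving from overlap never changes the leading behavior as $P\rightarrow1$. This follows from a transport estimate of the kind used in \cite{VuSaito}. Take any connected network whose allowed transitions have positive rates, and give each of them the length $\sqrt{R_{\mu\nu}}$. Let $\ell_\mu$ be the distance of level $\mu$ from the initial level, and $L$ that of the target. The population current through a transition is at most $|\omega_{\mu\nu}||\rho_{\mu\nu}|$, while the loss of purity gives $4\sum_{\mu<\nu}R_{\mu\nu}\int_0^T|\rho_{\mu\nu}|^2dt\leq1-P^2$. Therefore
\begin{equation}
PL\leq\sum_\mu\ell_\mu\rho_{\mu\mu}(T)\leq\sum_{\mu<\nu}\sqrt{R_{\mu\nu}}\int_0^T|\omega_{\mu\nu}||\rho_{\mu\nu}|\,dt\leq\sqrt{E(1-P^2)/2}
\end{equation}
In the other direction, the relay along a path of length $L$ with $E_k=L\sqrt{R_k}/\ln(1/P)$ has $\prod f_k>P$. Hence
\begin{equation}
\frac{2P^2L^2}{1-P^2}\leq\mathcal E(P)\leq\frac{L^2}{\ln(1/P)}
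\end{equation}
and both sides are asymptotic to $L^2/(1-P)$, whatever the remaining rates are.

In summary, the optimal efficiencies of the single transitions of a ladder multiply exactly under the rate condition of Theorem 2. This gives the minimum energy for such ladders and for all uniformly dephased networks, and for equal one-step rates the factor $1/2$ in the condition cannot be lowered. We have not determined the exact minimum below this threshold. For three levels with unequal positive rates a gap also remains: the product bound holds at all energies if $R_{02}\geq(R_1+R_2)/4$, and by Theorem 3 it fails at high energies if $R_{02}<R_1R_2/(R_1+R_2)$.

\end{document}
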